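# Stable Random Networks Are Short Tensor Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any hidden state which is a Lipschitz function of Gaussian weight matrices, for the operator norm, can be recovered from a few adaptively chosen matrix-vector products. With Lipschitz constant $\Lambda$, width $n$ and $q$ rounds of products, the mean square error per neuron is at most $\Lambda^2(4/(q+1)+\mathsf c\,n^{-1/300})$, where $\mathsf c$ is universal. The order $1/q$ is optimal. No architecture or symmetry is assumed, and the bound depends neither on the depth nor on the number of matrices. The main tool is an influence inequality for the operator norm, proved by stochastic localization.

## 1. Introduction

A recurrent network of width $n$, run for $T$ steps, is the map $W\mapsto h^{(T)}$ given by
$$h^{(t+1)}=\phi\big(Wh^{(t)}+b^{(t)}\big),\qquad t=0,\dots,T-1,$$
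where $\phi$ acts on each neuron and $h^{(0)},b^{(t)}\in\mathbb R^n$ encode the input. At initialization one takes
$$W_{ab}\sim_{iid}\mathcal N(0,1/n).\tag{1.1}$$
There are $n^2$ weights, but the network meets them only through $T$ products, each of which is Gaussian given the earlier ones. This mechanism underlies the Gaussian-process limit of Neal [Nea96], its extension to tensor programs by Yang [Yan19, Yan20], and the rate $n^{-1/2}$ obtained by Agazzi, Mosig García and Trevisan [AMT26].

These results start from a program with a fixed number of lines. They leave open how many products a network actually needs. The question matters when the computation is very long, and even more when the hidden state is defined implicitly and no program is given. We show that the answer is governed by the Lipschitz constant $\Lambda$ of the network in its weights: at large width, about $4\Lambda^2/\varepsilon^2$ rounds of products always give accuracy $\varepsilon$.

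### 1.1. Probing programs

**Inputs.** The weights are a tuple $W=(W^1,\dots,W^k)$ of independent matrices with law (1.1). It belongs to $\mathbb W:=(\mathbb R^{n\times n})^k$, which we equip with the norm $\|M\|:=\max_j\|M^j\|_{\rm op}$. The Euclidean norm of any vector, matrix or array is written $|\cdot|$. An $n\times n$ matrix multiplies a tuple blockwise.

**Operations.** A *probe* at $u\in\mathbb R^n$ consists of the $2k$ MatMul lines
$$W^ju,\qquad (W^j)^\top u,\qquad j=1,\dots,k.$$
A *probing program* performs probes at $u_1,u_2,\dots$, where $u_t$ is a measurable function of the answers to the first $t-1$ probes. In particular, $u_1$ is deterministic. We write $\mathcal F_t$ for the $\sigma$-algebra generated by the answers to the first $t$ probes, and $Q_t$ for the orthogonal projection onto $\{u_1,\dots,u_t\}^\perp$. The output after $q$ probes is any $\mathcal F_q$-measurable vector.

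Suppose that the probes and the output are computed by componentwise functions which do not depend on $n$. The probing program is then a $\mathsf{Netsor}^\top$ program in the sense of [Yan20], with $2kq$ MatMul lines. General probing programs are the analogue with non-separable nonlinearities, as in [BMN20].

**Stable networks.** A *network* is any map $h:\mathbb W\to\mathbb R^n$. We call it *$\Lambda$-stable* if
$$\frac{|h(M)-h(M')|}{\sqrt n}\le\Lambda\|M-M'\|\qquad\text{for all }M,M'\in\mathbb W.\tag{1.2}$$
Inputs, training data and the training procedure are all part of $h$. It is enough to check (1.2) near typical weights; see Subsection 2.1.

### 1.2. Main result

Throughout, $\mathsf c$ denotes a universal constant, not necessarily the same at each occurrence.

**Theorem 1.1 (Short programs).** *Let $n,k\ge1$ and let $h$ be $\Lambda$-stable. There is a probing program such that, for every $q\ge0$,*
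$$\frac1n\,\mathbb E\big|h(W)-\mathbb E[h(W)\mid\mathcal F_q]\big|^2\le\Lambda^2\Big(\frac4{q+1}+\mathsf c\,n^{-1/300}\Big).\tag{1.3}$$
*The left-hand side vanishes for $q\ge n$.*

Proposition 2.1 shows that the first term is optimal up to a factor $16$. The theorem also gives a bound with no reference to the width, and shows that almost all the weights can be redrawn.

**Corollary 1.2 (Redrawing the weights).** *Let $\widetilde W$ be an independent copy of $W$, and put $W':=W+Q_q(\widetilde W-W)Q_q$ for the program of Theorem 1.1. Then $W'$ has the law of $W$, and $\frac1n\mathbb E|h(W)-h(W')|^2$ is twice the left-hand side of (1.3). Both quantities are at most $\mathsf c\Lambda^2q^{-1/300}$, for all $n,k,q\ge1$.*

The second main result drives the proof of the first. The *influence* of a unit vector $v$ on $h$ is
$$\operatorname{Inf}_v(h):=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^k\mathbb E\Big[|(\nabla_{W^j}h_i)\,v|^2+|(\nabla_{W^j}h_i)^\top v|^2\Big].$$
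It measures the sensitivity of $h$ to the answers to a probe at $v$.

**Theorem 1.3 (Influence inequality).** *Every $\Lambda$-stable network satisfies*
$$\frac1n\,\mathbb E|h(W)-\mathbb Eh(W)|^2\le2\Lambda\max_{|v|=1}\operatorname{Inf}_v(h)^{1/2}+\mathsf c\Lambda^2n^{-1/300}.$$

The first MatMul line of a program acts on a deterministic vector. Theorem 1.3 says that every stable network which is not almost constant has such a first line.

**Scope and comparison with existing results.** Master theorems, and their quantitative versions [AMT26, Mos26, WBG+26], describe the execution of a given program. Theorem 1.1 constructs the program and bounds its length optimally. It applies at finite width and uses no property of the network other than (1.2). We know of no earlier bound on the number of products in terms of $\Lambda$.

The theorem counts products with the weights and makes no claim about the cost of the nonlinearities. These cannot be componentwise in general, since $h$ may treat each neuron differently. For networks that treat all neurons alike, Theorem 2.3 obtains the same length with componentwise Lipschitz nonlinearities, in the wide limit. We have not optimized the exponent $1/300$, and we do not know whether the bound $\mathsf c\Lambda^2/q$ holds for all $q\le n$.

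**Structure of the proof.** By duality, (1.2) bounds the gradients of $h$ in nuclear norm. At each $W$, the network is therefore sensitive to only a few row and column directions. The difficulty is that these directions depend on $W$, so they might be impossible to locate without knowing $W$ already.

To exclude this, we reveal $W$ along a Brownian motion and follow the conditional expectation of the matrix of influences. Lemma 3.5 shows that the total mass of its large eigenvalues grows at a rate at most proportional to the mass already present. If there are no large eigenvalues at the start, there are almost none near the end, and $h$ is then almost constant. This proves Theorem 1.3. Theorem 1.1 follows by probing greedily, with a square root of the influence matrix as potential.

**Related works.** Gaussian conditioning along matrix-vector products goes back to [Bol14, BM11]. It is also the standard tool for lower bounds in the matrix-vector query model [SER18, BHSW20]. Theorem 1.1 is a general upper bound in that model.

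Montanari and Wein [MW25] showed that message passing matches the error of constant-degree polynomials in rank-one matrix estimation; see [Li26, FJSW26] for growing degree. Jones and Pesenti [JP24] describe iterative algorithms through tree diagrams. Diagram expansions rely on permutation symmetry, and the number of trees is exponential in the degree. We do not use them. The Lipschitz algorithms of Huang and Sellke [HS25] are defined through the Frobenius norm, for which Theorem 1.1 fails (Remark 2.2).

Theorems 1.1 and 1.3 are matrix counterparts of the junta theorems of Friedgut [Fri98] and Austin [Aus16] and of the inequality of Kahn, Kalai and Linial [KKL88]. The dependence between the parameters is exponential in those results and polynomial here. The passage from an influence inequality to a greedy query algorithm follows Aaronson and Ambainis [AA14]; see also [BSW22]. Stochastic localization is due to Eldan [Eld13], and tracking the eigenvalues above a threshold along it is an idea used by Guan [Gua24] for covariance matrices. Lemma 3.3 is an elementary form of the noncommutative Khintchine inequality [LP91].

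**Structure of this work.** Section 2 contains examples, the lower bound, and the extension to componentwise programs. Section 3 collects the technical lemmas. The main results are proved in Section 4.

## 2. Examples and Extensions

### 2.1. Examples

**Locally stable networks.** Let $\mathcal A\subset\mathbb W$ satisfy $\mathbb P(W\in\mathcal A)\ge1/2$. Suppose that $h$ satisfies (1.2) and $|h|\le b\sqrt n$ on the set of points within $\|\cdot\|$-distance $2r$ of $\mathcal A$. Define
$$\tilde h(M):=\min\big\{1,\,(2-\operatorname{dist}(M,\mathcal A)/r)_+\big\}\,h(M),\tag{2.1}$$
extended by zero. Then $\tilde h$ is $(\Lambda+b/r)$-stable. By Gaussian isoperimetry, $\tilde h(W)=h(W)$ with probability at least $1-e^{-nr^2/2}$.

**Long programs.** A $\mathsf{Netsor}^\top$ program with Lipschitz nonlinearities satisfies (1.2) on bounded sets, by induction on its lines. After the cut-off (2.1), Theorem 1.1 replaces it by a program whose length depends only on the stability constant and the accuracy. The original number of lines plays no further role and may grow with $n$.

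**Global minimizers.** Let $\mathcal K$ be a compact subset of $\{x:|x|\le\sqrt n\}$, let $U:\mathcal K\to\mathbb R$ be continuous, and put $\mathcal E(x,M):=\langle x,Mx\rangle+U(x)$. Suppose that, for $M$ within distance $2r$ of a set $\mathcal A$ as above, there is a minimizer $h(M)$ with
$$\mathcal E(x,M)\ge\mathcal E(h(M),M)+\gamma|x-h(M)|^2\qquad\text{for all }x\in\mathcal K.$$
Adding this inequality for $M$ and for $M'$ gives
$$2\gamma|h(M)-h(M')|^2\le2\sqrt n\,\|M-M'\|\,|h(M)-h(M')|.$$
So (1.2) holds locally with $\Lambda=1/\gamma$. A bounded number of products therefore locates the minimizer to any fixed accuracy, although neither convexity nor a convergent iteration is assumed.

**A network that needs many probes.** Let $k=1$ and $h(W)=\frac1m\sum_{a=1}^mR_aWx_a$, with fixed matrices $R_a$ and vectors $x_a$. By Lemma 3.1 below, every probing program satisfies
$$\frac1n\mathbb E\Big[\big|h-\mathbb E[h\mid\mathcal F_q]\big|^2\,\Big|\,\mathcal F_q\Big]=\frac1{m^2n^2}\sum_{a,b=1}^m\langle x_a,Q_qx_b\rangle\operatorname{tr}(Q_qR_a^\top R_b).\tag{2.2}$$

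**Proposition 2.1 (Optimality).** *For $1\le q\le n/2$ there is a $1$-stable network for which the left-hand side of (1.3) is at least $\frac1{4q}-\frac qn$, for every probing program.*

*Proof.* Take $m=2q$, $x_a=\sqrt n\,e_a$ and $R_a=R^a$, where $R$ is the cyclic shift of coordinates. The network is $1$-stable. Since $I-Q_q$ has rank at most $q$, the trace in (2.2) differs from $n\mathbf 1_{a=b}$ by at most $q$, and $\sum_{a\le m}(Q_q)_{aa}\ge m-q$. Thus (2.2) is at least $(m-q)/m^2-q/n$. ∎

**Remark 2.2.** The operator norm cannot be replaced by the Frobenius norm. The network $h_i=\sqrt n\,W_{ii}$ satisfies (1.2) for the Frobenius norm with $\Lambda=1$. Its error after $q\le n$ probes is $\frac1n\mathbb E\sum_i(Q_q)_{ii}^2\ge(1-q/n)^2$. Transposes are also needed: for $h=W^\top\mathbf 1$, any $q$ products of the form $Wu$ leave an error of at least $1-q/n$.

### 2.2. Extensions

A network is *equivariant* if $h(\Pi M\Pi^\top)=\Pi h(M)$ for every permutation matrix $\Pi$. For such networks the length in Theorem 1.1 is achieved inside the usual language.

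**Theorem 2.3.** *Fix $k,q,\Lambda,b$ and $\varepsilon>0$. For $n$ in an infinite set of widths, let $h_n$ be equivariant and $\Lambda$-stable, with $|h_n|\le b\sqrt n$. There is a single $\mathsf{Netsor}^\top$ program, with Lipschitz nonlinearities and at most $2kq$ MatMul lines, whose output $y_n$ satisfies along a subsequence*
$$\limsup_n\frac1n\,\mathbb E|h_n(W)-y_n|^2\le\frac{4\Lambda^2}{q+1}+\varepsilon.$$

A subsequence is needed because no relation between different widths is assumed. By the master theorem, the empirical law of the neurons of $h_n$ is then described by the infinite-width execution of this program, up to the same error in squared $2$-Wasserstein distance.

**Remark 2.4.** Here too the order $1/q$ cannot be improved uniformly in $k$. Take $m=2q$ and $h=\frac1m\sum_{a=1}^mW^aW^{m+1}W^a\mathbf 1$. Apply (2.1) with $\mathcal A=\{\|M\|\le3\}$ and $r=1$. This gives a universal $\Lambda$ and changes $h/\sqrt n$ by $o(1)$ in $L^2$. Now reveal $W^1,\dots,W^m$ and use (2.2) with $R_a=W^a$ and $x_a=W^a\mathbf 1$. Both $\frac1n\operatorname{tr}(R_a^\top R_b)$ and $\frac1n\langle x_a,x_b\rangle$ tend to $\mathbf 1_{a=b}$, so the error is at least $\frac1{4q}-o(1)$.

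## 3. Technical lemmas

From now on we fix $\delta\in(0,1)$ and assume that
$$n\ge\delta^{-300}.\tag{3.1}$$
We work with the standard Gaussian vector $G:=\sqrt n\,W$ in $\mathbb W$, and $Z$ denotes an independent copy of $G$. For a random vector, $\operatorname{Var}$ is the sum of the variances of the coordinates. For a single matrix, $\|\cdot\|$ is the operator norm. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. The dual of the norm $\|\cdot\|$ on $\mathbb W$ is the nuclear norm $|M|_*$, the sum of the singular values of all blocks. Note that $\|M\|\le|M|\le|M|_*$.

For $M\in\mathbb W$, let $B(M)\in\mathbb R^{2kn\times n}$ be obtained by stacking the matrices $M^j$ and $(M^j)^\top$. Put
$$\Gamma(M):=B(M)^\top B(M)=\sum_j\big(M^j(M^j)^\top+(M^j)^\top M^j\big).$$
Then $|B(M)|^2=2|M|^2$ and $|B(M)|_*\le2|M|_*$. Jensen's inequality gives $\Gamma(\mathbb EM)\preceq\mathbb E\Gamma(M)$. If $P$ is an orthogonal projection and $Q=I-P$, then $M-QMQ=PM+QMP$ is an orthogonal sum, and
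$$|M-QMQ|^2\le\operatorname{tr}(P\,\Gamma(M)),\qquad\Gamma(QMQ)\preceq Q\,\Gamma(M)\,Q.\tag{3.2}$$
The *influence matrix* of $F:\mathbb W\to\mathbb R^n$ at $x$ is
$$\Gamma_F(x):=\sum_{i=1}^n\Gamma(\nabla F_i(x)).$$
We write $\partial_E$ for the derivative in the direction $E\in\mathbb W$. A sum $\sum_E$ runs over an orthonormal basis of $\mathbb W$, or of a subspace if one is indicated.

Besides the Gaussian Poincaré inequality, we use two standard facts. First, if $\chi$ is Lipschitz and $A,A'$ are symmetric, then $|\chi(A)-\chi(A')|\le\operatorname{Lip}(\chi)|A-A'|$. Second, let $V$ be a vector field on $\mathbb W$ with Jacobian $DV$, and put $D^*V(z):=\langle z,V(z)\rangle-\operatorname{div}V(z)$. If $V$ and $\varphi$ are smooth and bounded, with bounded derivatives, then
$$\mathbb E\langle\nabla\varphi,V\rangle=\mathbb E[\varphi\,D^*V],\qquad\mathbb E(D^*V)^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}\big((DV)^2\big),\tag{3.3}$$
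where all functions are evaluated at $Z$ [Nua06, Section 1.3].

### 3.1. Conditional laws

The following standard lemma is the two-sided form of the finite-width structure lemma of [AMT26].

**Lemma 3.1.** *For every probing program, $Q_t$ and $K_t:=G-Q_tGQ_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the law of $G$ is that of $K_t+Q_tZQ_t$.*

*Proof.* We use induction on $t$, starting from $Q_0=I$. The projection $P_t=I-Q_t$ is $\mathcal F_{t-1}$-measurable. We have
$$K_t=P_tG+GP_t-P_tGP_t,\qquad G^ju_t=K_t^ju_t,\qquad(G^j)^\top u_t=(K_t^j)^\top u_t.$$
Hence $\mathcal F_t$ is generated by $\mathcal F_{t-1}$ and $K_t-K_{t-1}$. Given $\mathcal F_{t-1}$, the tuple $Q_{t-1}GQ_{t-1}$ is standard Gaussian in $Q_{t-1}\mathbb WQ_{t-1}$. Its components in $Q_t\mathbb WQ_t$ and in the orthogonal complement are $Q_tGQ_t$ and $K_t-K_{t-1}$. These are therefore conditionally independent. ∎

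### 3.2. Reduction to regular maps

Given a $\Lambda$-stable $h$ with $\Lambda>0$, we put $f(x):=h(x/\sqrt n)/(\Lambda\sqrt n)$. Then
$$|f(x)-f(x')|\le\frac{\|x-x'\|}{\sqrt n},\qquad\operatorname{Inf}_v(h)=\Lambda^2\,v^\top\mathbb E\Gamma_f(G)\,v.\tag{3.4}$$
We call $F:\mathbb W\to\mathbb R^n$ *regular* if it is smooth, its derivatives of every positive order are bounded, and at every point, for every $E\in\mathbb W$,
$$|\partial_EF|\le\frac{\|E\|}{\sqrt n},\qquad|\nabla\partial_EF|\le\frac{\|E\|}{\delta\sqrt n},\qquad|\nabla^2F|\le\frac1\delta.\tag{3.5}$$

**Lemma 3.2.**

*(i) A regular map satisfies $|\nabla F|\le1$ and $\operatorname{tr}\Gamma_F\le2$. Moreover, for $\xi\in\mathbb R^n$ and $E\in\mathbb W$,*
$$\Big|\sum_i\xi_i\nabla F_i\Big|_*\le\frac{|\xi|}{\sqrt n},\qquad|\partial_E\Gamma_F|_*\le\frac{4\|E\|}{\delta\sqrt n}.\tag{3.6}$$

*(ii) If $F$ is regular, $K\in\mathbb W$ and $Q$ is an orthogonal projection, then $x\mapsto F(K+QxQ)$ is regular. So are Gaussian averages of these maps over $K$.*

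*(iii) Let $f$ be as in (3.4) and $\rho=\sqrt{1-\delta^2}$. Then $F(x):=\mathbb Ef(\rho x+\delta Z)$ is regular and $\mathbb E\Gamma_F(G)\preceq\mathbb E\Gamma_f(G)$. For every $\sigma$-algebra $\mathcal F$,*
$$\mathbb E\operatorname{Var}(f(G)\mid\mathcal F)\le\mathbb E\operatorname{Var}(F(G)\mid\mathcal F)+3\delta.\tag{3.7}$$

*Proof.* (i) The first bound in (3.6) is dual to the first bound in (3.5). It gives $|\nabla F_i|\le n^{-1/2}$, hence $|\nabla F|\le1$ and $\operatorname{tr}\Gamma_F\le2$. Write $\Gamma_F=\mathbf B^\top\mathbf B$, where $\mathbf B$ stacks the matrices $B(\nabla F_i)$. Then $|\partial_E\Gamma_F|_*\le2|\mathbf B|\,|\partial_E\mathbf B|=4|\nabla F|\,|\nabla\partial_EF|$.

(ii) The map $E\mapsto QEQ$ is an orthogonal projection of $\mathbb W$ which does not increase $\|\cdot\|$, and the conditions (3.5) are convex in $F$.

(iii) Almost everywhere, $f$ is differentiable with $|\partial_Ef|\le\|E\|/\sqrt n$, and so $|\nabla f|\le1$. We have
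$$\partial_EF(x)=\rho\,\mathbb E\,\partial_Ef(\rho x+\delta Z),\qquad\nabla\partial_EF(x)=\frac{\rho^2}\delta\,\mathbb E\big[\partial_Ef(\rho x+\delta Z)\otimes Z\big].$$
The first identity gives the first bound in (3.5) and the comparison of influence matrices. The second identity and Bessel's inequality give $|\nabla\partial_EF(x)|^2\le\delta^{-2}\mathbb E|\partial_Ef(\rho x+\delta Z)|^2$. This is the second bound, and summing over $E$ gives the third.

If $f=\sum_df_d$ is the Hermite expansion, then $F=\sum_d\rho^df_d$. Since $(1-\rho^d)^2\le d\delta^2$, we get $\mathbb E|f(G)-F(G)|^2\le\delta^2\,\mathbb E|\nabla f(G)|^2\le\delta^2$. Also $\operatorname{Var}F(G)\le1$ by the Poincaré inequality. The triangle inequality in $L^2$ now gives (3.7). ∎

### 3.3. Spectral bounds for influence matrices

The first lemma says that gradients which are bounded in nuclear norm are carried by a few rows and columns.

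**Lemma 3.3.** *Let $(A_i)$ be a finite family in $\mathbb W$ and $\Gamma=\sum_i\Gamma(A_i)$. Suppose that $\mathbb E|\sum_i\xi_iA_i|_*^2\le L^2$ for independent standard Gaussians $\xi_i$. Then, for every orthogonal projection $Q$,*
$$\sum_i|QA_iQ|^2\le L\,\big(3\|Q\Gamma Q\|\big)^{1/2}.$$
*If $I-Q$ projects onto $r$ leading eigenvectors of $\Gamma$, the right-hand side is at most $L^2\sqrt{6/r}$.*

*Proof.* Put $C_i=QA_iQ$, $Y=\sum_i\xi_iC_i$ and $a=\mathbb E|Y|^2=\sum_i|C_i|^2$. In each block, Wick's formula and the inequality $\operatorname{tr}(N^2)\le|N|^2$ for $N=C_i^\top C_l$ give
$$\mathbb E\operatorname{tr}(Y^\top Y)^2\le\operatorname{tr}\Big(\sum_iC_i^\top C_i\Big)^2+2\operatorname{tr}\Big(\sum_iC_iC_i^\top\Big)^2.$$
Both matrices in parentheses are dominated by $Q\Gamma Q$, by (3.2). Summing over the blocks, the singular values $s_l$ of $Y$ satisfy $\mathbb E\sum_ls_l^4\le3\|Q\Gamma Q\|a$. Hölder's inequality gives
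$$a=\mathbb E\sum_ls_l^2\le\Big(\mathbb E\sum_ls_l\Big)^{2/3}\Big(\mathbb E\sum_ls_l^4\Big)^{1/3}\le L^{2/3}\big(3\|Q\Gamma Q\|a\big)^{1/3},$$
which is the first claim. The second follows from $\lambda_{r+1}(\Gamma)\le\operatorname{tr}\Gamma/r\le2L^2/r$. ∎

The second lemma says that the square roots of the leading eigenvalues have a bounded sum, even after averaging.

**Lemma 3.4.** *Let $F$ be regular. Let $G'$ be Gaussian in $\mathbb W$, with any mean and with covariance at most the identity, possibly zero. Put $J=\mathbb E\Gamma_F(G')$. For $r\le\min\{n,2\delta^{-46}\}$,*
$$\sum_{l\le r}\lambda_l(J)^{1/2}\le2+\mathsf c\delta.$$

*Proof.* Let $U\in\mathbb R^{n\times r}$ have as columns orthonormal leading eigenvectors $w_1,\dots,w_r$ of $J$. Let $\xi$ be standard Gaussian in $\mathbb R^n$ and independent of $G'$. Put
$$M=\sum_i\xi_i\nabla F_i(G'),\qquad Y=U^\top\Gamma(M)U.$$
Then $\mathbb EY=U^\top JU$. By (3.6),
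$$\operatorname{tr}Y^{1/2}=|B(M)U|_*\le2|M|_*\le2|\xi|/\sqrt n.$$

Given $G'$, each linear map $\xi\mapsto B(M)w_a$ has norm at most $\sqrt{2/n}$. So $Y_{ab}$ is a quadratic form in $\xi$ with conditional variance at most $2n(2/n)^2=8/n$. Its conditional mean is $w_a^\top\Gamma_F(G')w_b$, which has variance at most $16/(\delta^2n)$ by (3.6) and the Poincaré inequality. Hence $\mathbb E\|Y-\mathbb EY\|\le5r/(\delta\sqrt n)$. By Weyl's inequality,
$$\operatorname{tr}(\mathbb EY)^{1/2}\le\mathbb E\operatorname{tr}Y^{1/2}+r\,\mathbb E\|Y-\mathbb EY\|^{1/2}\le2+\mathsf c\,\delta^{-1/2}r^{3/2}n^{-1/4}.$$
By (3.1), the last term is at most $\mathsf c\,\delta^{-1/2-69+75}\le\mathsf c\delta$. ∎

### 3.4. Growth of the large eigenvalues

We set
$$\eta:=\delta^{14},\qquad\psi(\lambda):=\frac{\lambda^2}{\lambda+\eta}=\lambda-\eta+\frac{\eta^2}{\lambda+\eta}.$$
The quantity $\operatorname{tr}\psi(J)$ is a smooth version of the sum of the eigenvalues of $J$ above $\eta$. For $\lambda\ge0$,
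$$0\le\lambda-\psi(\lambda)\le\min\big\{\eta,\tfrac12\sqrt{\eta\lambda}\big\}.\tag{3.8}$$
The next lemma bounds the Itô correction of $\operatorname{tr}\psi$. What matters is that the factor $5/\tau$ does not involve $\delta$.

**Lemma 3.5.** *Let $F$ be regular, $\tau\in(0,1]$ and $J(x)=\mathbb E\Gamma_F(x+\sqrt\tau Z)$. Fix $x$, write $J=J(x)$ and $S=(J+\eta I)^{-1}$, and define a linear map $H:\mathbb W\to\mathbb R^{n\times n}$ by*
$$H(E):=\eta\,S\,(\partial_EJ)\,S^{1/2}.$$
*Then*
$$\sum_E|H(E)|^2\le\frac5\tau\big(\operatorname{tr}\psi(J)+\mathsf c\delta^7\big).$$

*Proof.* Derivatives of $F$ are evaluated at $x+\sqrt\tau Z$ throughout.

*Step 1: $H$ is carried by a few rows and columns.* Since $\|\eta S\|\le1$ and $\|S^{1/2}\|\le\delta^{-7}$, the bound (3.6) and duality give
$$|H(E)|_*\le\frac{4\delta^{-8}}{\sqrt n}\|E\|,\qquad|H^*(X)|_*\le\frac{4\delta^{-8}}{\sqrt n}\|X\|.\tag{3.9}$$
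A standard Gaussian $n\times n$ matrix $X$ has $\mathbb E\|X\|^2\le5n$. So Lemma 3.3 applies to the family $H^*(e_ae_b^\top)$ with $L^2=80\delta^{-16}$. Take $r=\lceil\delta^{-46}\rceil$. We obtain a projection $P$ of rank $r$ such that, with $Q=I-P$,
$$\sum_{E\in Q\mathbb WQ}|H(E)|^2=\sum_{a,b}|QH^*(e_ae_b^\top)Q|^2\le\mathsf c\,\delta^{-16+23}=\mathsf c\delta^7.\tag{3.10}$$

*Step 2: integration by parts.* For a symmetric matrix $A$, let $\mathcal L_AM:=AM+MA$. This is a symmetric operator on $\mathbb W$, and
$$\operatorname{tr}(A\,\Gamma(M))=\langle M,\mathcal L_AM\rangle,\qquad|\mathcal L_AM|^2\le2\operatorname{tr}(A^2\Gamma(M)).$$
Consider the vector fields $V_i(Z):=\mathcal L_A\nabla F_i$. By (3.3),
$$\operatorname{tr}(A\,\partial_EJ)=2\sum_i\mathbb E\langle\nabla\partial_EF_i,V_i\rangle=\frac2{\sqrt\tau}\sum_i\mathbb E\big[\partial_EF_i\;D^*V_i\big]$$
and
$$\sum_i\mathbb E(D^*V_i)^2\le2|AJ^{1/2}|^2+\beta(A),\qquad\beta(A):=\tau\sum_i\mathbb E\operatorname{tr}\big((\mathcal L_A\nabla^2F_i)^2\big).$$
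The Cauchy–Schwarz inequality yields
$$\big(\operatorname{tr}(A\,\partial_EJ)\big)^2\le\frac4\tau\,\mathbb E|\partial_EF|^2\;\big(2|AJ^{1/2}|^2+\beta(A)\big).\tag{3.11}$$

*Step 3: the quadratic form $\beta$ has Hilbert–Schmidt norm at most $4\delta^{-2}$.* Regard $T=\nabla^2F_i$ as an element of $\mathbb W\otimes\mathbb W$, so that
$$\operatorname{tr}\big((\mathcal L_AT)^2\big)=\langle T,(\mathcal L_A\otimes\mathcal L_A)T\rangle.$$
This is a sum of four terms. In each of them, $A$ acts on the row or column index $a$ of the first factor, and on the row or column index $b$ of the second. If $\omega$ collects the remaining indices, the term equals
$$\sum_{a,b,a',b'}\varrho_{ab,a'b'}A_{aa'}A_{bb'},\qquad\varrho_{ab,a'b'}:=\sum_\omega T_{ab\omega}T_{a'b'\omega}.$$
The matrix $\varrho$ is positive semidefinite, so the Euclidean norm of its entries is at most $\operatorname{tr}\varrho=|T|^2$. Summing over the four terms and over $i$, and using $|\nabla^2F|\le1/\delta$, proves the claim.

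*Step 4: comparison of $H(E)$ with $\partial_EF$.* For $X\in\mathbb R^{n\times n}$, let $A_X$ be the symmetric part of $\eta SXS^{1/2}$. Then $\langle X,H(E)\rangle=\operatorname{tr}(A_X\partial_EJ)$ and $|A_X|\le\delta^{-7}|X|$. Since $\|S^{1/2}J^{1/2}\|\le1$ and $\|\eta SJ^{1/2}\|\le\sqrt\eta/2$, we also have
$$|A_XJ^{1/2}|\le\tfrac12\big(1+\tfrac12\big)|X|=\tfrac34|X|.$$
By Step 3, the form $X\mapsto\beta(A_X)$ has Hilbert–Schmidt norm at most $4\delta^{-16}$. Its eigenvectors with eigenvalue above $1/8$ therefore span a space $\mathcal X$ of dimension at most $\mathsf c\delta^{-32}$. For $X\perp\mathcal X$ and $A=A_X$, the last factor in (3.11) is at most $(\frac98+\frac18)|X|^2$. Writing $\pi$ for the orthogonal projection onto $\mathcal X$, we conclude that
$$|(I-\pi)H(E)|^2\le\frac5\tau\,\mathbb E|\partial_EF|^2\qquad\text{for every }E.\tag{3.12}$$
The component in $\mathcal X$ is negligible. Indeed, if $X$ runs over an orthonormal basis of $\mathcal X$, then (3.9) and (3.1) give
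$$\sum_E|\pi H(E)|^2=\sum_X|H^*(X)|^2\le\mathsf c\,\delta^{-48}/n\le\mathsf c\delta^7.\tag{3.13}$$

*Step 5: conclusion.* By (3.2), (3.8) and Lemma 3.4,
$$\sum_{E\perp Q\mathbb WQ}\mathbb E|\partial_EF|^2=\sum_i\mathbb E|\nabla F_i-Q\nabla F_iQ|^2\le\operatorname{tr}(PJ)\le\sum_{l\le r}\lambda_l(J)\le\operatorname{tr}\psi(J)+\mathsf c\delta^7.$$
Sum (3.12) over these directions $E$, and add (3.10) and (3.13). ∎

## 4. Proof of main results

We first prove Theorem 1.3, in a stronger form for regular maps. We then apply that form conditionally on the answers to earlier probes.

### 4.1. Proof of Theorem 1.3

**Proposition 4.1.** *Let $F$ be regular, $J=\mathbb E\Gamma_F(G)$ and $r_0=\lceil\delta^{-21}\rceil$. Then*
$$\operatorname{Var}F(G)\le\sum_{l\le r_0}\lambda_l(J)+\mathsf c\delta.$$

*Proof. The case of small influences.* Suppose that $\|J\|\le2\delta^{21}$. We show that $\operatorname{Var}F(G)\le\mathsf c\delta$. Let $(G_s)_{s\in[0,1]}$ be a standard Brownian motion in $\mathbb W$, and put
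$$F_s(x)=\mathbb EF(x+\sqrt{1-s}\,Z),\qquad J_s(x)=\mathbb E\Gamma_F(x+\sqrt{1-s}\,Z),\qquad N(s)=\mathbb E\operatorname{tr}\psi(J_s(G_s)).$$
At time zero, $N(0)\le\|J\|\operatorname{tr}(J)/\eta\le4\delta^7$.

The process $J_s(G_s)$ is a bounded martingale with differential $\sum_E\partial_EJ_s(G_s)\,d\langle E,G_s\rangle$. At a positive semidefinite matrix $J'$, the second derivative of $\operatorname{tr}\psi$ in a symmetric direction $\Delta$ is
$$2\eta^2\operatorname{tr}(S\Delta S\Delta S)=2|\eta S\Delta S^{1/2}|^2,\qquad S=(J'+\eta I)^{-1}.$$
Itô's formula and Lemma 3.5 therefore give
$$N'(s)\le\frac5{1-s}\big(N(s)+\mathsf c\delta^7\big).$$
Thus $(1-s)^5(N(s)+\mathsf c\delta^7)$ is nonincreasing. At $s_*=1-\delta$ we obtain $N(s_*)\le\mathsf c\delta^2$. By (3.8),
$$\mathbb E\|J_{s_*}(G_{s_*})\|\le N(s_*)+\eta\le\mathsf c\delta^2.$$

Jensen's inequality gives $\Gamma_{F_s}\preceq J_s$. By (3.6), Lemma 3.3 applies to the gradients of the coordinates of $F_s$, with $L=1$ and $Q=I$. It gives $|\nabla F_s|^2\le(3\|J_s\|)^{1/2}$ at every point, so $\mathbb E|\nabla F_{s_*}(G_{s_*})|^2\le\mathsf c\delta$. Since $\nabla F_s(G_s)$ is a martingale of norm at most one,
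$$\operatorname{Var}F(G)=\int_0^1\mathbb E|\nabla F_s(G_s)|^2\,ds\le\mathbb E|\nabla F_{s_*}(G_{s_*})|^2+\delta\le\mathsf c\delta.$$

*The general case.* Let $P$ project onto $r_0$ leading eigenvectors of $J$, let $Q=I-P$, and put
$$\bar F(x):=\mathbb EF(QxQ+Z-QZQ).$$
Then $\bar F(G)=\mathbb E[F(G)\mid QGQ]$. The Poincaré inequality in the variables $G-QGQ$, together with (3.2), gives
$$\mathbb E|F(G)-\bar F(G)|^2\le\operatorname{tr}(PJ)=\sum_{l\le r_0}\lambda_l(J).$$
The map $\bar F$ is regular by Lemma 3.2(ii). By (3.2) and Jensen's inequality, $\mathbb E\Gamma_{\bar F}(G)\preceq QJQ$, which has norm at most $2/r_0\le2\delta^{21}$. The first case gives $\operatorname{Var}\bar F(G)\le\mathsf c\delta$. Adding the two bounds completes the proof. ∎

We deduce Theorem 1.3. Since $\operatorname{Var}f(G)\le1$, we may assume $n\ge2$ and take $\delta=n^{-1/300}$. Let $F$ be given by Lemma 3.2(iii), and let $J=\mathbb E\Gamma_F(G)$. By Lemma 3.4,
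$$\sum_{l\le r_0}\lambda_l(J)\le\|J\|^{1/2}(2+\mathsf c\delta).$$
Proposition 4.1 and Lemma 3.2(iii) then give $\operatorname{Var}f(G)\le2\|\mathbb E\Gamma_f(G)\|^{1/2}+\mathsf c\delta$. Multiply by $\Lambda^2$ and use (3.4). ∎

### 4.2. Proof of Theorem 1.1

For a regular map $F$, define the truncated square root
$$\sigma(x):=\chi(\Gamma_F(x)),\qquad\chi(\lambda):=(\sqrt\lambda-\delta^{22})_+.$$
It satisfies
$$\operatorname{tr}\sigma\le2+\mathsf c\delta,\qquad\Gamma_F\preceq\sigma^2+3\delta^{22}I,\qquad|\sigma(x)-\sigma(x')|\le\frac{2\delta^{-23}}{\sqrt n}\|x-x'\|.\tag{4.1}$$
For the first bound, $\sigma(x)$ has rank at most $2\delta^{-44}$, so Lemma 3.4 applies with $G'=x$. The second holds because $\lambda-\chi(\lambda)^2\le2\delta^{22}\sqrt\lambda$ and $\|\Gamma_F\|\le2$. The third follows from (3.6) and $\operatorname{Lip}(\chi)=\delta^{-22}/2$.

**Proposition 4.2.** *For every regular $F$, every probing program and every $t\ge0$,*
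$$\operatorname{Var}(F(G)\mid\mathcal F_t)\le2\,\big\|Q_t\,\mathbb E[\sigma(G)\mid\mathcal F_t]\,Q_t\big\|+\mathsf c\delta.$$

*Proof.* Write $\mathbb E_t$ for the conditional expectation and $\sigma=\sigma(G)$. By Lemma 3.1, we must bound the variance of the regular map $x\mapsto F(K_t+Q_txQ_t)$ at a standard Gaussian point. By (3.2), its mean influence matrix is dominated by $Q_t\mathbb E_t[\Gamma_F(G)]Q_t$. Proposition 4.1 thus gives an $\mathcal F_t$-measurable projection $P\preceq Q_t$, of rank at most $r_0$, with
$$\operatorname{Var}(F(G)\mid\mathcal F_t)\le\mathbb E_t\operatorname{tr}(P\,\Gamma_F(G))+\mathsf c\delta\le\mathbb E_t\operatorname{tr}(P\sigma^2)+\mathsf c\delta.$$
The second inequality uses (4.1) and $r_0\delta^{22}\le2\delta$. Next,
$$\operatorname{tr}(P\sigma^2)\le\operatorname{tr}(\sigma)\,\|\sigma^{1/2}P\sigma^{1/2}\|\le(2+\mathsf c\delta)\|P\sigma P\|.$$
In an orthonormal basis of the range of $P$, the matrix $P\sigma P$ has at most $r_0^2$ entries. By (4.1) and the Poincaré inequality, each has conditional variance at most $4\delta^{-46}/n$. Hence
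$$\mathbb E_t\|P\sigma P\|\le\|P\,\mathbb E_t[\sigma]\,P\|+\frac{2r_0\delta^{-23}}{\sqrt n}\le\|Q_t\mathbb E_t[\sigma]Q_t\|+\mathsf c\delta.$$
Since $\|\sigma\|\le\sqrt2$, the three displays give the claim. ∎

We now construct the program. The case $n=1$ is trivial, so let $n\ge2$, $\delta=n^{-1/300}$, and let $F$ be given by Lemma 3.2(iii). For $t=0,\dots,n-1$, choose measurably a unit vector $u_{t+1}$ in the range of $Q_t$ which maximizes
$$u\mapsto u^\top\mathbb E[\sigma(G)\mid\mathcal F_t]\,u.$$
The vectors $u_1,\dots,u_n$ form an orthonormal basis. So $W$ is $\mathcal F_n$-measurable, and the error vanishes for $q\ge n$.

Let $q<n$, and put $d_t:=\mathbb E\operatorname{Var}(F(G)\mid\mathcal F_t)$. This sequence is nonincreasing. As $u_{t+1}$ is $\mathcal F_t$-measurable, Proposition 4.2 gives
$$d_t\le2\,\mathbb E\big[u_{t+1}^\top\sigma(G)u_{t+1}\big]+\mathsf c\delta.$$
Averaging over $t=0,\dots,q$ and using orthonormality,
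$$d_q\le\frac2{q+1}\,\mathbb E\operatorname{tr}\sigma(G)+\mathsf c\delta\le\frac4{q+1}+\mathsf c\delta.\tag{4.2}$$
By (3.7), the same bound holds for $f$. Multiplying by $\Lambda^2$ gives (1.3). ∎

*Proof of Corollary 1.2.* By Lemma 3.1, $W$ and $W'$ are independent and identically distributed given $\mathcal F_q$. This gives the first two claims. The last follows from (1.3) when $q<n$, and the error is zero when $q\ge n$. ∎

### 4.3. Proof of Theorem 2.3

We show that the greedy probes and the output can be taken componentwise, at an arbitrarily small cost. Limits of random quantities below are in probability.

Consider a fixed program of $t$ probes, in which each $u_s$ is a componentwise Lipschitz function of earlier vectors. Let $X\in\mathbb R^{n\times D}$ have as columns the vector $\mathbf 1$, the probes and their answers. Then $X$ generates $\mathcal F_t$, and its law is invariant under permutations of the rows. For $\varphi:\mathbb R^D\to\mathbb R$, we write $\varphi(X)\in\mathbb R^n$ for the vector obtained by applying $\varphi$ to each row.

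Yang's master theorem [Yan20, Theorem 2.10] states that, for a fixed $\mathsf{Netsor}^\top$ program with polynomially bounded nonlinearities, there is a law $\mu$ such that $\frac1n\sum_i\varphi(X)_i\to\int\varphi\,d\mu$ almost surely for every polynomially bounded $\varphi$. We need only the resulting convergence of the empirical law of the rows to $\mu$ in $2$-Wasserstein distance. We call the program *non-degenerate* if the coordinates corresponding to $u_1,\dots,u_t$ are linearly independent in $L^2(\mu)$.

**Lemma 4.3.** *Fix a non-degenerate program. Let $\Psi_n$ be maps on $\mathbb W$ which are bounded and Lipschitz from $\|\cdot\|$ to $|\cdot|$, uniformly in $n$. Assume one of the following, for all permutation matrices $\Pi$:*

*(a) $\Psi_n$ is $\mathbb R^n$-valued, and $\Psi_n(\Pi M\Pi^\top)=\Pi\Psi_n(M)$;*

*(b) $\Psi_n$ is a positive semidefinite $n\times n$ matrix of uniformly bounded trace, and $\Psi_n(\Pi M\Pi^\top)=\Pi\Psi_n(M)\Pi^\top$.*

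*For every $\alpha>0$ there are bounded, $\mu$-a.e. continuous functions $\varphi_1,\dots,\varphi_m$ with the following property. Put $\mathbf U=n^{-1/2}(\varphi_1(X),\dots,\varphi_m(X))$. Along a subsequence we have, in case (a) and case (b) respectively,*
$$\limsup_n\mathbb E\big|\mathbb E[\Psi_n(W)\mid X]-\mathbf Uw\big|^2\le\alpha,\qquad\limsup_n\mathbb E\big\|\mathbb E[\Psi_n(W)\mid X]-\mathbf UC\mathbf U^\top\big\|\le\alpha,$$
*for a fixed $w\in\mathbb R^m$ or a fixed positive semidefinite $C\in\mathbb R^{m\times m}$.*

*Proof.* By Lemma 3.1, $\mathbb E[\Psi_n(W)\mid X]=\bar\Psi(X)$, where
$$\bar\Psi(X):=\mathbb E_Z\Psi_n\big((K_t+Q_tZQ_t)/\sqrt n\big).$$
This function is equivariant under row permutations. With $V=(u_1,\dots,u_t)/\sqrt n$, we have $I-Q_t=V(V^\top V)^{-1}V^\top$ whenever $V^\top V$ is invertible. So $Q_t$ and $K_t/\sqrt n$ are polynomials in blocks of $X/\sqrt n$, their transposes, and $(V^\top V)^{-1}$. By non-degeneracy, these factors are bounded on a set of probability tending to one. Since $\mathbb E\|Z\|/\sqrt n$ is bounded, on that set
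$$|\bar\Psi(X)-\bar\Psi(X')|\le L_0|X-X'|/\sqrt n,\tag{4.3}$$
with $L_0$ independent of $n$.

Given $\gamma>0$, partition $\mathbb R^D$ into cells $\mathcal C_1,\dots,\mathcal C_m$ of positive $\mu$-measure and $\mu$-null boundary, with points $z_a$ such that
$$\sum_a\int_{\mathcal C_a}|z-z_a|^2\,d\mu(z)\le\gamma^2.$$
Label each row by its cell. Let $X''$ be an independent copy of $X$. Choose $\Pi$ uniformly among the permutations that maximize the number of rows where $X$ and $X':=\Pi X''$ have the same label.

The rows of $X$ are exchangeable, so $\Pi$ is uniform given $X''$. Hence $X'$ has the law of $X$. The label frequencies converge, so the labels of $X$ and $X'$ differ in $o(n)$ rows. It follows that $|X-X'|/\sqrt n\le2\gamma+o(1)$. Put $\Theta:=\mathbb E[\bar\Psi(X')\mid X]$. By (4.3) and boundedness,
$$\limsup_n\mathbb E|\bar\Psi(X)-\Theta|^2\le4L_0^2\gamma^2.\tag{4.4}$$

Let $U=U(X)$ have as columns the indicator vectors of the label classes, normalized to unit length (and zero for an empty class). Given $X$, the law of $X'$ is invariant under permutations within these classes, and hence so is $\Theta$. In case (a), this means that $\Theta=UU^\top\Theta$. In case (b), it means that
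$$\Theta=U(U^\top\Theta U)U^\top+\sum_a\kappa_aP_a,$$
where $P_a$ projects onto the mean-zero vectors supported in class $a$. The matrix $\Theta$ is positive semidefinite with bounded trace, and the ranks of the $P_a$ diverge. Therefore $\kappa_a\to0$.

Finally, $|U(X)-U(X')|\to0$. In case (a), $U(X')^\top\bar\Psi(X')=U(X'')^\top\bar\Psi(X'')$ is independent of $X$. Thus $U^\top\Theta$ differs by $o(1)$ from a bounded deterministic vector, which converges to some $w$ along a subsequence. In case (b), the same argument gives $U^\top\Theta U\to C$. With $\varphi_a=\mu(\mathcal C_a)^{-1/2}\mathbf 1_{\mathcal C_a}$ we have $|U-\mathbf U|\to0$. The claim follows from (4.4) and bounded convergence, once $\gamma$ is small enough. ∎

We turn to the theorem. Fix $\delta,\alpha\in(0,1)$, independent of $n$, so that (3.1) holds for large $n$. Define $F$ and $\sigma$ from $h_n$ as before. They inherit equivariance. By (4.1), the maps $M\mapsto\sigma(\sqrt nM)$ satisfy the assumptions of Lemma 4.3(b).

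Suppose that a non-degenerate program with $t\le q$ probes has been built, starting from $t=0$. Apply Lemma 4.3(b) and pass to its subsequence. On $L^2(\mu)$, let $\mathcal T=\sum_{a,b}C_{ab}\,\varphi_a\otimes\varphi_b$, and let $\bar Q$ be the projection orthogonal to the coordinates $u_1,\dots,u_t$. The normalized Gram matrix of the vectors $\varphi_a(X)$ and $u_s$ converges. By non-degeneracy,
$$\|Q_t\mathbf UC\mathbf U^\top Q_t\|\to\lambda:=\|\bar Q\mathcal T\bar Q\|.$$
Proposition 4.2 therefore gives
$$\limsup_nd_t\le2\lambda+2\alpha+\mathsf c\delta.\tag{4.5}$$

If $\lambda=0$, we stop. Otherwise we approximate a leading eigenfunction of $\bar Q\mathcal T\bar Q$ in $L^2(\mu)$ by a bounded Lipschitz function $\varphi$, so closely that
$$\bar Q\varphi\ne0,\qquad\langle\bar Q\varphi,\mathcal T\bar Q\varphi\rangle\ge(\lambda-\alpha)\|\bar Q\varphi\|_{L^2(\mu)}^2.$$
We add the probe $u_{t+1}=\varphi(X)$, which keeps the program non-degenerate. Let $v_{t+1}$ be $Q_tu_{t+1}$ normalized to unit length, or zero if this vector vanishes. Convergence of Gram matrices and Lemma 4.3(b) give
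$$\liminf_n\mathbb E\big[v_{t+1}^\top\sigma(G)v_{t+1}\big]\ge\lambda-2\alpha.\tag{4.6}$$

If the construction never stops, then $v_1,\dots,v_{q+1}$ are orthogonal and of norm at most one. Averaging (4.5) and (4.6) as in (4.2) yields
$$\limsup_nd_q\le\frac4{q+1}+6\alpha+\mathsf c\delta,$$
and we discard the last probe. If it stops at $t\le q$, then (4.5) gives the same bound for $d_t$.

It remains to choose the output. Apply Lemma 4.3(a) to $h_n/\sqrt n$ and the program just built. Approximate $\sum_aw_a\varphi_a$ in $L^2(\mu)$ by a bounded Lipschitz function $\varphi$, and set $y_n=\varphi(X)$. If the approximation is close enough, then
$$\limsup_n\frac1n\mathbb E\big|\mathbb E[h_n(W)\mid X]-y_n\big|^2\le2\alpha.$$
By orthogonality and (3.7),
$$\limsup_n\frac1n\mathbb E|h_n(W)-y_n|^2\le\Lambda^2\Big(\frac4{q+1}+6\alpha+\mathsf c\delta\Big)+2\alpha.$$
Choosing $\delta$ and $\alpha$ small enough proves the theorem. ∎
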